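# NODEWISE ERROR AMPLIFICATION IN A DECENTRALIZED SEMI-PROXIMAL ALM: AN EXACT EXPONENT AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the decentralized semi-proximal augmented Lagrangian method CFI-spALM, every agent certifies the accuracy of its own local solve. The convergence theory, however, controls an error aggregated over all $n$ agents, and passing to one agent costs a factor $\sqrt n$. We determine how much of this loss is real. The answer depends on the ratio $h$ of local curvature to proximal weight and the ratio $\sigma$ of network coupling to proximal weight. For strongly convex quadratic objectives, the worst amplification over undirected networks is $n^{c^\star+o(1)}$, with an explicit exponent $c^\star(h,\sigma)$. It occurs even with exact local solves and a spectral gap bounded away from zero. For general strongly convex composite objectives, the time-averaged error of every agent is bounded independently of the network if and only if $h(h+\sigma)\ge2\sigma$. For both classes, the exponent is $\frac12-\sqrt h+O(h)$ as $h\to0$ with $\sigma$ fixed.

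## 1 INTRODUCTION

A decentralized method leaves each agent with its own model, so an accurate network average is of limited use to an agent whose copy is poor. We study individual accuracy for the problem

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\varphi_i(x),\qquad \varphi_i=f_i+g_i, \tag{1}$$

with smooth convex terms $f_i$ and possibly nonsmooth convex terms $g_i$.

CFI-spALM (Anonymous, 2027) splits the augmented Lagrangian subproblem into $n$ local problems. Each agent chooses a proximal weight and stops its local solver by testing its own residual. The analysis then combines all residuals and errors in a Euclidean norm over the network. This leaves open whether many small local perturbations can concentrate at one agent. We therefore ask: *If the data and residuals are small at every agent, how large can the error of a single agent become?*

We show that the worst case is a power of the network size. The multiplier update makes perturbations travel as damped waves, and a network whose layers shrink toward one agent focuses them. The exponent measures how much of this focusing survives the damping.

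We prove three results.

- For quadratic objectives with arbitrary, possibly noncommuting Hessians, we find the exact amplification exponent $c^\star(h,\sigma)$ (Theorem 1).
- For composite objectives, we prove a maximum principle that bounds every agent's time-averaged error independently of the network, the dimension and the smoothness constants. Its hypothesis $h(h+\sigma)\ge2\sigma$ is also necessary (Theorem 2).
- For composite objectives that violate this condition, we improve the exponent $\frac12$ for every $h>0$, and the improvement is asymptotically sharp (Theorem 3).

## 2 RELATED WORK

**Aggregate and individual guarantees.** The analyses of decentralized ADMM (Shi et al., 2014), D-ripALM (Zhu et al., 2026) and CFI-spALM use Euclidean norms of the stacked iterate. Dual averaging has individual guarantees that depend on the spectral gap (Duchi et al., 2012). The closest work is by Colla & Hendrickx (2024). They note that no worst-agent guarantee was available for the iterates of EXTRA beyond the one implied by the aggregate bound, and they observe slower growth in $n$ by numerical performance estimation. Akbari et al. (2014) bound the nodewise undershoot of second-order diffusion with a factor $\sqrt n$. We know of no earlier exact exponent or sharp composite threshold for a decentralized multiplier method.

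**Disturbance propagation.** A gain of at most one between neighboring systems is the classical condition for string stability (Seiler et al., 2004). Besselink & Knorn (2018) give local sufficient conditions for bounds that do not depend on network size. Theorem 2 is a result of this type. It covers set-valued nonlinearities, and its necessity is proved within undirected networks.

**Tools.** The sector in Lemma 2 is due to Liskevich & Perelmuter (1995), and Haase et al. (2016) derive it by reduction to two points. The ellipses in that lemma are familiar as $\ell^p$ spectra of trees (Figà-Talamanca & Picardello, 1983). Related sets appear in Müller & Tomilov (2026). We also use the idea of Ritt's resolvent condition (Nagy & Zemánek, 1999) and the multipliers of Zames & Falb (1968), which Lessard et al. (2016) applied to optimization algorithms. Summing an energy over time before applying a maximum principle is a device from reaction–diffusion systems (see Pierre, 2010). We prove the versions of these tools that we need.

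## 3 PROBLEM SETUP AND PRELIMINARIES

### 3.1 The iteration

**Assumption 1 (Network).** *The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its off-diagonal entries are nonnegative and define a connected graph.*

Let $Z=I-W$, $\rho>0$ and $M=\operatorname{diag}(m_1,\dots,m_n)\succ0$. These matrices act blockwise on $X=(x_1,\dots,x_n)$. Starting from $x_i^0=x^0$ and $\Omega^0=0$, CFI-spALM generates iterates satisfying

$$v^{t+1}+\Omega^t+\rho ZX^t+M(X^{t+1}-X^t)=\varepsilon^{t+1},\qquad \Omega^{t+1}=\Omega^t+\rho ZX^{t+1}. \tag{2}$$

Here $v_i^t\in\partial\varphi_i(x_i^t)$, and $\varepsilon_i^t$ is the residual accepted by agent $i$.

**Assumption 2 (Objectives and parameters).** *Each $f_i$ is convex with a Lipschitz gradient, and each $g_i$ is proper, closed and convex. There are $x^\star$ and $v_i^\star\in\partial\varphi_i(x^\star)$ with $\sum_iv_i^\star=0$. For given $h>0$ and $\sigma\in(0,\frac12]$, every agent satisfies*

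$$\varphi_i\text{ is }hm_i\text{-strongly convex},\qquad \rho Z_{ii}\le\sigma m_i,\qquad \|\varepsilon_i^t\|\le m_i\eta_t,$$

*where $\eta_1\ge\eta_2\ge\dots\ge0$ is summable.*

The last inequality is the absolute stopping rule. The weights $m_i=2\rho Z_{ii}+\gamma_M$, $\gamma_M\ge0$, proposed for CFI-spALM are covered. With $\gamma_M=0$ and exact solves, (2) is edge-weighted decentralized ADMM.

We use one result of Anonymous (2027, Theorem 1): if a KKT point exists, $M\succeq\rho Z$ and the residual norms are summable, then $(X^t,\Omega^t)$ converges. It applies here because $Z\preceq2\operatorname{diag}(Z)$. In particular, all sequences in (2) are bounded.

### 3.2 Nodewise amplification

Define the size of the local inputs, the effective network size and the ergodic iterate by

$$\Gamma:=\|x^0-x^\star\|+\max_i\frac{\|v_i^\star\|}{m_i}+\sum_{t\ge1}\eta_t,\qquad N:=\frac{\sum_im_i}{\min_im_i},\qquad \bar x_i^K:=\frac1K\sum_{t=1}^Kx_i^t.$$

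Equal weights give $N=n$. An exponent $c\ge0$ is *admissible* for a class of objectives if some $C=C(h,\sigma,c)$ satisfies

$$\|\bar x_i^K-x^\star\|\le CN^c\,\Gamma\qquad\text{for all }i\text{ and }K$$

on every instance of that class obeying Assumptions 1 and 2. Let $c_{\rm all}(h,\sigma)$ be the infimum of the admissible exponents for all objectives. Let $c_{\rm quad}(h,\sigma)$ be the infimum for quadratic $f_i$ with $g_i=0$.

## 4 THE CRITICAL EXPONENT

This section defines $c^\star$ by comparing the modes that the iteration amplifies with those that a large network can approximately support. All proofs are in Appendix A.

### 4.1 Unstable modes

The matrix $P:=I-(\rho/\sigma)M^{-1}Z$ is nonnegative and stochastic, with $m_iP_{ij}=m_jP_{ji}$. The function

$$\psi_i(u):=m_i^{-1}\big[\varphi_i(x^\star+u)-\varphi_i(x^\star)-\langle v_i^\star,u\rangle\big]-\tfrac h2\|u\|^2$$

is convex and nonnegative, and it vanishes at zero. For $t\ge1$, put

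$$u_i^t:=x_i^t-x^\star,\qquad \xi_i^t:=\frac{v_i^t-v_i^\star}{m_i}-hu_i^t\in\partial\psi_i(u_i^t),\qquad b_i:=\frac{v_i^\star}{m_i}.$$

Let $e_i^1:=\varepsilon_i^1/m_i+x^0-x^\star$ and $e_i^t:=\varepsilon_i^t/m_i$ for $t\ge2$. Extend $u,\xi,e$ by zero to $t\le0$, and write $\tilde u^t:=2u^{t-1}-u^{t-2}$. Eliminating $\Omega^t$ from (2) gives

$$\xi^t+hu^t+(u^t-u^{t-1})+\sigma(I-P)\sum_{j\le t}\tilde u^j=e^t-b,\qquad t\ge1. \tag{3}$$

Use generating functions $\hat u(\zeta)=\sum_tu^t\zeta^t$ on $|\zeta|<1$. With $\Delta:=1-\zeta$ and $E:=\Delta^{-1}-\Delta$, equation (3) becomes

$$\hat\xi+\big[h+\Delta+\sigma E(I-P)\big]\hat u=\hat e-\zeta b/\Delta. \tag{4}$$

Its scalar symbol is

$$k_h(\zeta,\lambda):=h+\Delta+sE=h+(1-s)\Delta+s/\Delta,\qquad s:=\sigma(1-\lambda).$$

We call $\lambda\in\mathbb C$ *unstable* if $k_h(\zeta,\lambda)=0$ for some $|\zeta|<1$.

**Lemma 1.** *Let $|\lambda|\le1$ and $s=s_1+\mathrm is_2$. Then $|s|\le1$ and $|1-s|\le1$. The point $\lambda$ is unstable if and only if*

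$$s_2^2>F_h(s):=\frac{(|s|^2+hs_1)\big(2h(2+h)+(4-h)s_1-3|s|^2\big)}{(2+h)^2}. \tag{5}$$

*The function $F_h(s)$ is nondecreasing in $h$. If $\lambda$ is real, then $k_h(\zeta,\lambda)\ne0$ for all $|\zeta|\le1$ with $\zeta\ne1$.*

### 4.2 Modes available to a network

The eigenvalues of $P$ are real, so none is unstable. In the maximum norm, however, $P$ can have approximate eigenvalues that are not real. For $0<c<\frac12$, define

$$\Lambda_c:=\left\{\frac{w_1\cosh((\frac12-c)\alpha)+\mathrm iw_2\sinh((\frac12-c)\alpha)}{\cosh(\alpha/2)}:\ \alpha\ge0,\ w_1^2+w_2^2\le1\right\}.$$

Each $\alpha$ contributes a filled ellipse, corresponding to a network whose layers grow by the factor $e^\alpha$.

**Lemma 2.** *Let $0<c<\frac12$ and $p=1/c$.*

*(i) The set $\Lambda_c$ is a compact convex subset of the closed unit disc and contains a neighborhood of zero. If $0<c'<c$, its nonreal points are interior to $\Lambda_{c'}$. The union of these sets contains the open unit disc.*

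*(ii) Every $\lambda\in\Lambda_c\setminus\{1\}$ satisfies $|\arg(1-\lambda)|\le\arcsin(1-2c)$.*

*(iii) For $a_1,a_2>0$ and complex $|w|\le1$,*
$$\frac{a_1a_2\,(a_1^{p-2}w+a_2^{p-2}\bar w)}{a_1^p+a_2^p}\in\Lambda_c.$$

The critical exponent is

$$c^\star(h,\sigma):=\sup\big\{c\in(0,\tfrac12):\ \text{some }\lambda\in\Lambda_c\text{ satisfies (5)}\big\}, \tag{6}$$

with $c^\star=0$ if this set is empty.

## 5 EXACT AMPLIFICATION FOR QUADRATIC OBJECTIVES

The next theorem identifies (6) as the worst case. Its upper bound holds for every iterate, and its lower bound survives ergodic averaging.

**Theorem 1 (Exact exponent).** *For all $h>0$ and $\sigma\in(0,\frac12]$, we have $c_{\rm quad}=c^\star<\frac12$. More precisely:*

*(i) If $c^\star<c<\frac12$, every quadratic instance satisfying Assumptions 1 and 2 obeys*
$$\|x_i^t-x^\star\|\le C(h,\sigma,c)\,N^c\,\Gamma\qquad\text{for all }i,t.$$

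*(ii) If $0<c<c^\star$, there are a constant $C$ and arbitrarily large networks, with equal weights $m_i=m$ and $\lambda_2(Z)\ge1/C$, on which*
$$\sup_{i,K}|\bar x_i^K-x^\star|\ge C^{-1}n^c\,\Gamma>0.$$
*One can take $d=1$, $x^0=x^\star=0$, exact solves and $\varphi_i(x)=m(hx^2/2+b_ix)$. Alternatively, one can take identical objectives and allow residuals in the first round only.*

Exact solves satisfy both stopping rules of CFI-spALM, so tighter local tolerances cannot remove the effect. The second example shows that one round of locally small residuals is also enough to cause it.

## 6 NODEWISE BOUNDS FOR COMPOSITE OBJECTIVES

We now allow arbitrary objectives satisfying Assumption 2, including agent-specific constraints and regularizers.

### 6.1 A sharp threshold

**Theorem 2 (Maximum principle).** *Suppose Assumptions 1 and 2 hold and*

$$h(h+\sigma)\ge2\sigma. \tag{7}$$

*Then, for every agent $i$ and every $K\ge1$,*

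$$\Big(\frac1K\sum_{t=1}^K\|x_i^t-x^\star\|^2\Big)^{1/2}\le\frac{17}{\sigma^2}\,\Gamma.$$

*In particular, $c_{\rm all}=c^\star=0$. If (7) fails, then $c_{\rm all}\ge c^\star>0$.*

The proof bounds each agent's accumulated squared error by a neighborhood average of the same quantity one round earlier, plus a source term.

### 6.2 Below the threshold

When (7) fails, some polynomial amplification is unavoidable. For small $h$, nonquadratic objectives do not change the leading correction to the exponent $\frac12$.

**Theorem 3 (Composite exponent).** *Let $0<\theta\le\frac18$ satisfy*

$$\theta^2<4h(1-2\theta/\pi)\cos^2\theta. \tag{8}$$

*Then $(1-\sin\theta)/2$ is admissible for all objectives. Hence $c_{\rm all}<\frac12$ for every $h>0$. Moreover, there is an absolute constant $C$ such that, whenever $h/\sigma$ is sufficiently small,*

$$\tfrac12-\sqrt h\,(1+Ch/\sigma)\le c^\star\le c_{\rm all}\le\tfrac12-\sqrt h+Ch. \tag{9}$$

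## 7 CONSEQUENCES FOR PARAMETER CHOICE

**The proposed weights.** Suppose every objective is $\mu$-strongly convex and $m_i=2\rho Z_{ii}+\gamma_M$. With $\bar\rho:=\rho\max_iZ_{ii}$, we may take $h=\mu/(2\bar\rho+\gamma_M)$ and $\sigma=\bar\rho/(2\bar\rho+\gamma_M)$. Condition (7) becomes

$$\mu(\mu+\bar\rho)\ge2\bar\rho(2\bar\rho+\gamma_M).$$

For decentralized ADMM, this is $\bar\rho\le\frac{1+\sqrt{17}}8\mu\approx0.64\mu$.

For comparison, $\bar\rho=50\mu$ and $\gamma_M=0$ give $h=0.01$ and $\sigma=\frac12$. Choose $c=0.4$, $\alpha=2\sqrt{0.02}$ and $w_1+\mathrm iw_2=e^{\mathrm i\alpha/2}$. The two sides of (5) are approximately $3.90\cdot10^{-6}$ and $3.80\cdot10^{-6}$, so $c^\star\ge0.4$.

**The cost of a faster rate.** Let $\kappa=L/\mu\ge1$ and $\chi=\lambda_{\max}(Z)/\lambda_2(Z)$. With uniform weights, condition (7) rules out more than a constant-factor improvement over the time scale $\kappa\chi$.

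**Corollary 1.** *Let $M=mI$, $h=\mu/m$ and $\sigma=\rho\max_iZ_{ii}/m\le\frac12$. Suppose that, on a given network, the exact method has asymptotic convergence factor at most $1-\Theta/(\kappa\chi)$, with $\Theta>0$, for all quadratic objectives with common Hessian $\operatorname{diag}(\mu,L)$. Then $h/\sigma\le8/\Theta$. Thus (7) fails if $\Theta\ge6$, and $c^\star\ge\frac12-O(\Theta^{-1/2})$ as $\Theta\to\infty$.*

The exponent in the corollary concerns the worst network for the resulting pair $(h,\sigma)$, which need not be the network used for tuning.

## 8 CONCLUSION

Nodewise control of the inputs to CFI-spALM gives network-independent control of each agent's time-averaged error exactly when $h(h+\sigma)\ge2\sigma$. Otherwise the worst-case error grows polynomially with the network size. We determined the exponent for all quadratic problems, and asymptotically for composite problems. We have not proved that $c_{\rm all}=c^\star$ at every parameter pair. Our composite bounds concern time averages, and our upper bounds use the absolute stopping rule. Extending them to individual composite iterates and to the relative rule remains open.

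# APPENDIX

## A PROOFS OF THE THEORETICAL RESULTS

We write $|\cdot|$ for the Euclidean norm, $y^*$ for the conjugate transpose of a vector, and $\psi^*$ for the convex conjugate of $\psi$. The symbol $\oint$ denotes the mean over a circle centered at zero. Constants $C$ may change between lines and depend only on $(h,\sigma,c)$.

### A.1 Proof of Lemma 1

Since $|\lambda|\le1$, we have $|s|^2\le2\sigma s_1\le s_1$. This gives $|s|\le1$ and $|1-s|\le1$. With $z=1/\zeta$,

$$z^2\Delta k_h=(1+h)z^2-(2+h-2s)z+(1-s). \tag{10}$$

The Schur–Cohn test states that, if $|a_0|<|a_2|$, both roots of $a_2z^2+a_1z+a_0$ lie in the closed unit disc exactly when $|\bar a_2a_1-a_0\bar a_1|\le|a_2|^2-|a_0|^2$. For (10), this reads $R^2+(2+h)^2s_2^2\le T^2$, where

$$T=(1+h)^2-|1-s|^2,\qquad R=h(1+h)+(2+h)(1-s_1)-2|1-s|^2.$$

The two factors in the numerator of (5) are $T-R$ and $T+R$. This proves the criterion.

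Put $a=2s_1-|s|^2\in[0,1]$. Then

$$F_h(s)=\Big(s_1-\frac a{2+h}\Big)\Big(2h-s_1+\frac{3a}{2+h}\Big).$$

Both factors are nonnegative at $h=0$ and nondecreasing for $h\ge0$, so $F_h$ is nondecreasing. Finally, real $\lambda$ gives $s\in[0,1]$, and then $\operatorname{Re}k_h\ge h$ whenever $\operatorname{Re}\Delta\ge0$ and $\Delta\ne0$. □

### A.2 Proof of Lemma 2

Let $\gamma=\frac12-c$. The semiaxes are $A=\cosh(\gamma\alpha)/\cosh(\alpha/2)$ and $B=\sinh(\gamma\alpha)/\cosh(\alpha/2)$.

*Step 1: Geometry.* We have $B\le A\le1$, and both tend to zero as $\alpha\to\infty$. For $\alpha>0$, both are positive and strictly increasing in $\gamma$. Both tend to one if $c=\alpha^{-2}$ and $\alpha\to\infty$. These facts prove all of (i) except convexity.

Define $f$ by $f(\cosh^2(\alpha/2))=\sinh^2(\gamma\alpha)$. Its derivative is $2\gamma\sinh(2\gamma\alpha)/\sinh\alpha$. This decreases in $\alpha$, because $x\coth x$ increases and $2\gamma<1$. Thus $f$ is concave. Consequently, $B^2=\tau f(1/\tau)$ and $A^2=B^2+\tau$ are concave in $\tau=\cosh^{-2}(\alpha/2)\in(0,1]$.

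It follows that $x^2/A^2+y^2/B^2$ is jointly convex in $(x,y,\tau)$, with the usual convention at $B=0$. The set $\Lambda_c$ is the projection of its unit sublevel set, so it is convex.

*Step 2: The sector.* Cauchy–Schwarz gives $1-Aw_1\ge\sqrt{1-A^2}\,|w_2|$. Also $\sinh(\gamma\alpha)\le2\gamma\sinh(\alpha/2)$. Hence, for $\alpha>0$,

$$\frac{|\operatorname{Im}\lambda|}{1-\operatorname{Re}\lambda}\le\frac{\sinh(\gamma\alpha)}{\sqrt{\sinh^2(\alpha/2)-\sinh^2(\gamma\alpha)}}\le\frac{2\gamma}{\sqrt{1-4\gamma^2}}.$$

Points with $\alpha=0$ are real, so (ii) follows.

*Step 3: Two points.* By symmetry, assume $e^\alpha=(a_1/a_2)^p\ge1$. The expression in (iii) equals

$$\frac{e^{\gamma\alpha}w+e^{-\gamma\alpha}\bar w}{2\cosh(\alpha/2)}=A\operatorname{Re}w+\mathrm iB\operatorname{Im}w.\qquad\square$$

### A.3 A frequency inequality

**Lemma 3.** *Let $\theta$ satisfy the hypotheses of Theorem 3. Set $\beta=2\theta/\pi$, $\beta'=\frac12-\beta$ and $Y=\Delta^\beta(1+\beta'\bar\Delta)$. If $|\zeta|<1$, $|s|\le1$ and $|\arg s|\le\theta$ (including $s=0$), then*

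$$\operatorname{Re}(Yk_h)\ge J_0|\Delta|^\beta,\qquad J_0:=h\cos\theta-\frac{\theta^2}{4(1-\beta)\cos\theta}>0.$$

*Proof.* Write $\Delta=re^{\mathrm i\omega}$. By conjugation, assume $0\le\omega<\pi/2$. Since $|\zeta|<1$, we have $r<2\cos\omega$. Thus $a:=r\cos\omega$ satisfies $r^2/2\le a\le2\cos^2\omega$. We must bound

$$J:=\operatorname{Re}\Big\{e^{\mathrm i\beta\omega}\Big[h(1+\beta'\bar\Delta)+(\Delta+\beta'r^2)(1-s)+s\,\frac{1+\beta'\bar\Delta}{\Delta}\Big]\Big\}.$$

Since $0\le\beta\omega\le\theta$, the terms without $s$ contribute at least $(h+a+\beta'r^2)\cos\theta-\theta r$.

Put $\nu=\beta\omega+\arg s$. Using $\bar\Delta/\Delta=2e^{-\mathrm i\omega}\cos\omega-1$, the other terms equal $|s|$ times

$$-r\cos(\nu+\omega)-\beta'(r^2+1)\cos\nu+(r^{-1}+2\beta'\cos\omega)\cos(\nu-\omega).$$

Let $\tau=\pi/2-\omega$. Then $|\nu-\omega|\le\pi/2-(1-\beta)\tau$ and $-2\theta\le\tau-\nu\le(1+\beta)\tau$. Concavity of the sine on $[0,\pi]$ gives

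$$\cos(\nu-\omega)\ge(1-\beta)\cos\omega,\qquad \cos(\nu+\omega)=\sin(\tau-\nu)\le(1+\beta)\cos\omega.$$

Therefore

$$J\ge(h+a+\beta'r^2)\cos\theta-\theta r+|s|\Big[\frac\beta2-\big(1+\beta-\beta'(1-\beta)\big)a-\beta'r^2\Big].$$

This bound is affine in $|s|$, so it suffices to check the endpoints. At $|s|=0$, it is at least

$$\big(h+(1-\beta)r^2\big)\cos\theta-\theta r\ge J_0.$$

At $|s|=1$, use $\beta\le0.08$ and $1-\cos\theta\le0.008$. The coefficient of $a$ is at least $0.29$, and that of $r^2$ is at least $-0.004$. The bound is therefore at least

$$h\cos\theta+\theta/\pi+r^2/8-\theta r\ge h\cos\theta+\theta/\pi-2\theta^2\ge J_0.\qquad\square$$

A suitable $\theta$ exists for every $h>0$. Lemmas 2(ii) and 3 then give $c^\star\le(1-\sin\theta)/2<\frac12$.

### A.4 Proof of Theorem 1

For (i), fix $c^\star<c'<c<\frac12$ and put $p=1/c$.

*Step 1: A scalar bound.* We claim that

$$|k_{h'}(\zeta,\lambda)|\ge h'/C\qquad(h'\ge h,\ \lambda\in\Lambda_c,\ |\zeta|\le1,\ \zeta\ne1). \tag{11}$$

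First suppose the symbol vanishes at such a point. By Lemma 1, $\lambda$ is nonreal, so it is interior to $\Lambda_{c'}$. Also $E\ne0$ and $\lambda=1+(h'+\Delta)/(\sigma E)$. Moving $\zeta$ slightly into the open disc, if necessary, gives a point of $\Lambda_{c'}$ that is unstable for $h'$. By Lemma 1 it is unstable for $h$, contradicting $c'>c^\star$.

Let $\theta=\arcsin(1-2c)$. Lemma 2(ii) gives $|\arg(s/\Delta)|\le\pi/2+\theta$ when $s\ne0$. Hence $|h'+s/\Delta|\ge h'\cos\theta$ and

$$|k_{h'}|\ge h'\cos\theta-|\Delta|.$$

This proves (11) when $|\Delta|\le\frac12h'\cos\theta$. The remaining parameters lie in a compact set on which the symbol is continuous and nonzero, so (11) holds there too.

*Step 2: An operator bound.* Let $H=\operatorname{diag}(\nabla^2f_i/m_i)$ and $\mathcal L(\zeta)=\Delta[H+\Delta+\sigma E(I-P)]$. This is a matrix polynomial, and (4) reads

$$\mathcal L\hat u=\Delta\hat e-\zeta b. \tag{12}$$

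Equip $(\mathbb C^d)^n$ with the norm $\|y\|_p^p=\sum_im_i|y_i|^p$, and let $\|y\|_p=1$. Reversibility of $P$ and Lemma 2(iii) give

$$\lambda:=\sum_{i,j}m_iP_{ij}|y_i|^{p-2}y_i^*y_j=\tfrac12\sum_{i,j}m_iP_{ij}(|y_i|^p+|y_j|^p)\lambda_{ij}$$

with $\lambda_{ij}\in\Lambda_c$. We take $\lambda_{ij}=0$ if either vector vanishes. The weights sum to one, so $\lambda\in\Lambda_c$. Also $h':=\sum_im_i|y_i|^{p-2}y_i^*H_iy_i\ge h$. Hölder's inequality gives

$$\|\mathcal Ly\|_p\ge\Big|\sum_im_i|y_i|^{p-2}y_i^*(\mathcal Ly)_i\Big|=|\Delta k_{h'}(\zeta,\lambda)|.$$

The polynomial $\Delta k_{h'}$ has derivative of modulus at most $h'+6$ when $|\Delta|\le3$. By (11), for every $|\zeta|<1$ the inverse $\mathcal L^{-1}$ therefore exists on a disc of radius $|1-\zeta|/C$ around $\zeta$, with norm at most $C/|1-\zeta|$. Cauchy's estimate yields

$$\|(\mathcal L^{-1})'(\zeta)\|_{p\to p}\le C|1-\zeta|^{-2}.$$

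*Step 3: The upper bound.* Write $\mathcal L^{-1}=\sum_{t\ge0}S_t\zeta^t$ and $S_{-1}=0$. For $t\ge1$, integration on the circle of radius $r=1-1/(2t)$ gives

$$t\|S_t\|_{p\to p}\le Cr^{1-t}\oint|1-\zeta|^{-2}=\frac{Cr^{1-t}}{1-r^2}\le Ct.$$

Since $S_0=(H+I)^{-1}$, all $S_t$ are uniformly bounded. By (12),

$$u^t=\sum_{j=1}^t(S_{t-j}-S_{t-j-1})e^j-S_{t-1}b.$$

Thus $m_i^{c}|u_i^t|\le\|u^t\|_p\le C(\sum_jm_j)^c\,\Gamma$, which proves (i).

*Step 4: The networks for (ii).* Now let $0<c<c^\star$. Choose $c_1>c$ and an unstable $\lambda\in\Lambda_{c_1}$. It is nonreal, so its ellipse has parameter $\alpha>0$. Put $D=e^\alpha$.

For an integer $\ell$, let $a_j=\lceil D^j\rceil$ for $0\le j<\ell$, and let $a_{-1}=a_\ell=0$. Create layers $0,\dots,\ell$ of sizes $n_j=a_{j-1}+a_j$. Give each pair of agents in layers $j$ and $j+1$ the symmetric weight $a_j/(n_jn_{j+1})$, and all other pairs weight zero. The resulting matrix $P$ is symmetric and stochastic, and $n\asymp D^\ell$. The choices $W=(I+P)/2$ and $m=\rho/(2\sigma)$ produce this $P$ in (3).

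The matrix $P$ annihilates vectors that sum to zero on each layer. For a vector with constant value $y_j$ on layer $j$,

$$y^{\mathsf T}(I-P)y=\sum_ja_j(y_j-y_{j+1})^2.$$

Moreover,

$$D^{j/2}|y_j-y_\ell|\le\sum_{l=j}^{\ell-1}D^{-(l-j)/2}\,D^{l/2}|y_l-y_{l+1}|.$$

Young's convolution inequality gives $\sum_jn_j(y_j-y_\ell)^2\le Cy^{\mathsf T}(I-P)y$. Hence $\lambda_2(Z)\ge1/C$.

*Step 5: An approximate eigenvector.* Define a complex vector, constant on layers, by $y_0=1$ and

$$a_{j-1}y_{j-1}+a_jy_{j+1}=\lambda n_jy_j,\qquad0\le j<\ell.$$

The transfer matrices do not depend on $\ell$ and converge as $j\to\infty$. The eigenvalues of their limit are $w/\sqrt D$, where $(w+w^{-1})/2=\lambda\cosh(\alpha/2)$. Membership of $\lambda$ in its ellipse implies $|w|\le D^{1/2-c_1}$.

The limit therefore has spectral radius at most $D^{-c_1}<D^{-c}$. In a suitable fixed norm, all but finitely many transfer matrices have norm at most $D^{-c}$. Hence $|y_j|\le CD^{-cj}$. Since $(\lambda I-P)y$ is supported on the last layer,

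$$\|(\lambda I-P)y\|_\infty\le Cn^{-c}.$$

*Step 6: The lower bound.* Fix $0<|\zeta|<1$ with $k_h(\zeta,\lambda)=0$. The matrix $G=k_h(\zeta,P)$ is invertible by Lemma 1, and $Gy=\sigma E(\lambda I-P)y$. Thus $\|G^{-1}\|_{\infty\to\infty}\ge n^c/C$.

On constant vectors, $G^{-1}$ acts as $(h+\Delta)^{-1}$. After subtracting a mean and taking a real or imaginary part, we obtain for large $n$ a real vector $b$ with

$$\textstyle\sum_ib_i=0,\qquad\|b\|_\infty=1,\qquad\|G^{-1}b\|_\infty\ge n^c/C.$$

With the objectives in (ii) and exact solves, $\Gamma=1$ and $\hat u=-(\zeta/\Delta)G^{-1}b$. With identical objectives $mhx^2/2$, the residual $\varepsilon^1=mb$ and exact later solves, $\Gamma=1$ and $\hat u=\zeta G^{-1}b$. In both cases,

$$|\hat u_i(\zeta)|=\Big|(1-\zeta)\sum_{K\ge1}K\bar x_i^K\zeta^K\Big|\le C\sup_K|\bar x_i^K|.$$

This proves (ii). Together, (i) and (ii) give $c_{\rm quad}=c^\star$. □

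### A.5 Proof of Theorem 2

Suppose (7) holds. We may assume $h\le1$, since replacing a larger $h$ by one preserves the hypotheses. Then (7) implies $\sigma\le h^2\le h$.

*Step 1: A local energy inequality.* Fix an agent, omit its index and write time as a subscript. Let $\delta$ denote the backward difference. Put $q_t=\delta u_t$, $a_t=(P\tilde u^t)_i$ and $B_t=\sigma u_t+hq_t$. Then $\tilde u_t=u_t-\delta q_t$. For $t\ge2$, differencing (3) gives

$$\sigma a_t=B_t+(1-\sigma)\delta q_t+\delta\xi_t-\delta e_t.$$

Using $|B+y|^2\ge|B|^2+2\langle B,y\rangle$, we obtain

$$\begin{aligned}\sigma^2(|a|^2-|\tilde u|^2)\ge{}&2\sigma h\langle u,q\rangle+h^2|q|^2+2\sigma\langle u,\delta q\rangle+2h(1-\sigma)\langle q,\delta q\rangle\\&-\sigma^2|\delta q|^2+2\langle B,\delta\xi\rangle-2\langle B,\delta e\rangle.\end{aligned}$$

We substitute the identities

$$2\langle u,q\rangle=\delta|u|^2+|q|^2,\qquad2\langle q,\delta q\rangle=\delta|q|^2+|\delta q|^2,$$
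$$2\langle u,\delta q\rangle=\delta\big(2\langle u,q\rangle+|q|^2\big)-2|q|^2+|\delta q|^2.$$

Convexity also gives $\langle q_t,\delta\xi_t\rangle\ge0$ and $\langle u_t,\delta\xi_t\rangle\ge\psi^*(\xi_t)-\psi^*(\xi_{t-1})$. Define

$$V_t:=\sigma h|u_t|^2+2\sigma\langle u_t,q_t\rangle+(\sigma+h-\sigma h)|q_t|^2+2\sigma\psi^*(\xi_t).$$

The result is

$$\delta V_t+(h^2+\sigma h-2\sigma)|q_t|^2+(1-\sigma)(\sigma+h)|\delta q_t|^2\le\sigma^2(|a_t|^2-|\tilde u_t|^2)+2|B_t||\delta e_t|. \tag{13}$$

Both squared terms on the left are nonnegative by (7).

*Step 2: Bounds on the energy.* We have $\psi^*\ge0$ and $\tilde u_{t+1}=u_t+q_t$. The quadratic part of $V_t-\sigma^2|\tilde u_{t+1}|^2$ has matrix

$$\begin{pmatrix}\sigma(h-\sigma)&\sigma(1-\sigma)\\\sigma(1-\sigma)&(1-\sigma)(h+\sigma)\end{pmatrix}.$$

Its diagonal is nonnegative and its determinant is $\sigma(1-\sigma)(h^2-\sigma)\ge0$. Thus $V_t\ge\sigma^2|\tilde u_{t+1}|^2$.

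At $t=1$, we have $\xi_1+(1+h)u_1=e_1-b$ and $0\le\psi^*(\xi_1)\le\langle\xi_1,u_1\rangle$. Since $h+3\sigma\le(1+h)^2$,

$$V_1\le(h+3\sigma)|u_1|^2+2\sigma\langle\xi_1,u_1\rangle\le|e_1-b|^2\le\Gamma^2.$$

*Step 3: The residual terms.* Fix $K$ and define

$$U_i(T):=\sum_{t\le T}|\tilde u_i^t|^2,\qquad R^2:=\max_i\max_{1\le T\le K}\frac{U_i(T+1)}T.$$

Because $u_t=(\tilde u_{t+1}+u_{t-1})/2$, convexity gives

$$\sum_{t\le T}|u_t|^2\le U_i(T+1)\le TR^2,\qquad T\le K. \tag{14}$$

Also $B_t=h\tilde u_{t+1}-(h-\sigma)u_t$. Hence $\sum_{t=2}^T|B_t|\le2TR\le4(T-1)R$ for $2\le T\le K$.

Let $\eta'_1=\eta_1+|x^0-x^\star|$ and $\eta'_t=\eta_t$ for $t\ge2$. This sequence is nonincreasing, its sum is at most $\Gamma$, and $|\delta e_t|\le2\eta'_{t-1}$. Summation by parts gives

$$2\sum_{t=2}^T|B_t||\delta e_t|\le16R\Gamma.$$

*Step 4: The maximum principle.* Sum (13) from $2$ to $T$. Steps 2 and 3, Jensen's inequality for $P$, and $\tilde u^1=0$ give

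$$U_i(T+1)\le\sum_jP_{ij}U_j(T)+\sigma^{-2}(\Gamma^2+16R\Gamma),\qquad1\le T\le K.$$

Taking maxima and iterating from $U_i(1)=0$ yields $\sigma^2R^2\le\Gamma^2+16R\Gamma$. Thus $R\le17\Gamma/\sigma^2$, and (14) proves the bound.

*Step 5: Necessity.* Let $\lambda\to1$ along the unit circle, where $|s|^2=2\sigma s_1$. Then

$$\frac{s_2^2}{s_1}\to2\sigma,\qquad\frac{F_h(s)}{s_1}\to\frac{2h(2\sigma+h)}{2+h}.$$

If (7) fails, the first limit is larger. By continuity, (5) then holds at some point of the open unit disc. Lemma 2(i) gives $c^\star>0$, and Theorem 1 gives $c_{\rm all}\ge c^\star$. □

### A.6 Proof of Theorem 3

Put $c=(1-\sin\theta)/2$ and $p=1/c$, and take $\beta,\beta',Y$ from Lemma 3. Fix $K\ge1$. All means are over the circle of radius $r=1-1/(2K)$. On this circle, $|\Delta|\asymp K^{-1}+|\arg\zeta|$, so

$$\oint|\Delta|^{-1-\nu}\le C_\nu K^\nu\qquad(\nu>0). \tag{15}$$

*Step 1: The nonlinear term has a sign.* Write $(1-\zeta)^\beta=1-\sum_{j\ge1}\pi_j\zeta^j$, where $\pi_j$ is positive, decreasing and summable. Since $\bar\Delta=1-r^2/\zeta$, we have $Y=\sum_{j\ge-1}y_j\zeta^j$ with

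$$y_{-1}=-\beta'r^2\le0,\qquad y_j=-(1+\beta')\pi_j+\beta'r^2\pi_{j+1}\le0\quad(j\ge1).$$

Evaluating this Laurent series at $1$ and $r^2$ gives $\sum_jy_j=0$ and $\sum_jy_jr^{2j}=(1-r^2)^\beta$.

Fenchel's inequality states that $\langle u_i^t,\xi_i^{t-j}\rangle\le\psi_i(u_i^t)+\psi_i^*(\xi_i^{t-j})$, with equality at $j=0$. By Parseval's identity,

$$\oint Y\hat u_i^*\hat\xi_i=\sum_{t\in\mathbb Z}\sum_jr^{2t}y_j\langle u_i^t,\xi_i^{t-j}\rangle\ge(1-r^2)^\beta\sum_tr^{2t}\psi_i^*(\xi_i^t)\ge0. \tag{16}$$

These sums converge absolutely. Indeed, the sequences are bounded, and both $\psi_i(u_i^t)$ and $\psi_i^*(\xi_i^t)$ lie in $[0,\langle u_i^t,\xi_i^t\rangle]$.

*Step 2: An inequality at each agent.* Define

$$\Pi:=\sigma YE,\qquad Q:=\max_{\lambda\in\Lambda_c}\operatorname{Re}(\Pi\lambda),\qquad a_i^2:=\oint Q|\hat u_i|^2.$$

Lemma 2(i) and $E=\zeta(2-\zeta)/\Delta$ give $Q\asymp|\Pi|\asymp|\Delta|^{\beta-1}$. Lemmas 2(ii) and 3 give

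$$\operatorname{Re}\big[Y(h+\Delta+\sigma E)\big]\ge Q+J_0|\Delta|^\beta.$$

Each block on the right of (4) has norm at most $2\Gamma/|\Delta|$, and $|Y|\le2|\Delta|^\beta$. Multiply block $i$ by $Y\hat u_i^*$, take real parts and means, and use (16):

$$a_i^2+J_0\oint|\Delta|^\beta|\hat u_i|^2\le\sum_jP_{ij}\operatorname{Re}\oint\Pi\hat u_i^*\hat u_j+4\Gamma\oint|\Delta|^{\beta-1}|\hat u_i|.$$

By Young's inequality and (15), the last term is at most $\frac{J_0}2\oint|\Delta|^\beta|\hat u_i|^2+C\Gamma^2K^{1-\beta}$. Since $|\Delta|\ge1/(2K)$, it follows that

$$a_i^2+\frac{a_i^2}{CK}\le\sum_jP_{ij}\operatorname{Re}\oint\Pi\hat u_i^*\hat u_j+C\Gamma^2K^{1-\beta}. \tag{17}$$

*Step 3: Summation over the network.* Suppose $a_i,a_j>0$. At each frequency, write $\hat u_i^*\hat u_j=|\hat u_i||\hat u_j|w$ with $|w|\le1$, and apply Lemma 2(iii) to $a_i,a_j,w$. Cauchy–Schwarz then gives

$$\operatorname{Re}\oint\Pi\big(a_i^{p-2}\hat u_i^*\hat u_j+a_j^{p-2}\hat u_j^*\hat u_i\big)\le\frac{a_i^p+a_j^p}{a_ia_j}\oint Q|\hat u_i||\hat u_j|\le a_i^p+a_j^p.$$

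If $a_ia_j=0$, the left side vanishes and the final bound still holds. Multiply (17) by $m_ia_i^{p-2}$, sum over $i$ and use reversibility:

$$\sum_im_ia_i^p\le C\Gamma^2K^{2-\beta}\sum_im_ia_i^{p-2}.$$

Hölder's inequality yields $a_i\le CN^c\,\Gamma K^{1-\beta/2}$ for every $i$.

*Step 4: The ergodic iterate.* Let $D_K(\zeta)=\sum_{t=1}^Kr^{-2t}\zeta^t$. Summing the geometric series gives $|D_K|\le(1+r^{-K})/|\Delta|\le3/|\Delta|$. By Parseval, Cauchy–Schwarz and (15),

$$\Big|\sum_{t=1}^Ku_i^t\Big|=\Big|\oint\hat u_i\overline{D_K}\Big|\le Ca_i\Big(\oint|\Delta|^{-1-\beta}\Big)^{1/2}\le CN^c\,\Gamma K.$$

Thus $c$ is admissible. For small $h$, condition (8) holds with $\theta=2\sqrt h(1-2\sqrt h)$. This proves the upper bound in (9).

*Step 5: The matching lower bound.* Let $\epsilon=h/\sigma\ge h$, $\alpha=2\sqrt\epsilon$ and $\gamma\in[\sqrt h,2\sqrt h]$. For small $\epsilon$, the point

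$$\lambda=\frac{\cosh(\gamma\alpha+\mathrm i\alpha/2)}{\cosh(\alpha/2)}$$

belongs to $\Lambda_{1/2-\gamma}$. Taylor expansion gives, with absolute implied constants,

$$s_1=h(1+O(\epsilon)),\qquad s_2^2=4\gamma^2h^2(1+O(\epsilon)),\qquad F_h(s)=4h^3(1+O(\epsilon)).$$

Hence (5) holds for $\gamma=\sqrt h(1+C\epsilon)$ when $C$ is a sufficiently large absolute constant and $\epsilon$ is sufficiently small. This proves the lower bound in (9). □

### A.7 Proof of Corollary 1

Take $x^0=x^\star=0$, and choose the linear terms in the second coordinate to form an eigenvector of $Z$ for $\lambda_2(Z)$. Put $H=\kappa h$ and $s=\rho\lambda_2(Z)/m\le2\sigma/\chi\le1$. By (4) and (10), the asymptotic factor of this instance is the largest root modulus of

$$\pi(z)=(1+H)z^2-(2+H-2s)z+1-s.$$

If $4s\le H^2$, then $\pi(1)=s>0$ and $\pi(1-2s/H)=-s+4s^2/H^2\le0$. So some real root is at least $1-2s/H$.

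If $4s>H^2$, then $H<2$, and the product of the roots shows that one has modulus at least

$$\sqrt{\frac{1-s}{1+H}}\ge1-s-\frac H2\ge1-\frac{4s}H.$$

In both cases $\Theta/(\kappa\chi)\le4s/H\le8\sigma/(h\kappa\chi)$, so $h/\sigma\le8/\Theta$. For $\Theta\ge6$, this gives $h(h+\sigma)\le28\sigma^2/9<2\sigma$. The last assertion follows from (9) and $h\le4/\Theta$. □
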